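# Linear processes valued in a separable Hilbert space: almost sure convergence of the Cramér-Karhunen-Loève decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér-Karhunen-Loève decomposition of a centered weakly stationary time series in a separable complex Hilbert space converges in mean square. We ask when it converges almost surely. For linear processes with strongly square summable coefficients and centered i.i.d. innovations $\varepsilon_t$, we show that $\mathbb E[\|\varepsilon_0\|^2\log^2(e+\|\varepsilon_0\|)]<\infty$ is sufficient, whatever the eigenvalues and eigenvectors of the spectral density. This condition is exact: every square integrable law of $\|\varepsilon_0\|$ that violates it occurs in a moving average of order one whose decomposition diverges almost surely. The sufficient condition extends to Bernoulli shifts with summable approximation errors, while some bounded ergodic processes have a divergent decomposition. Finally, for strictly decreasing eigenvalues, the Rademacher-Menshov condition cannot be weakened, even among linear processes.

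## 1 Introduction

Principal component analysis in the frequency domain goes back to Brillinger [2]. It was carried over to functional time series by Panaretos and Tavakoli [15] and by Hörmann, Kidziński and Hallin [5], under summability conditions on the autocovariances. These conditions were relaxed by van Delft and Eichler [16] and removed by Durand and Roueff [4], whose framework we adopt.

Three formulas summarize the theory. A centered weakly stationary process $X$ has a Gramian-Cramér representation, and its spectral density with respect to a dominating measure $\mu$ has a measurable eigendecomposition,
$$
X_t=\int e^{\mathrm it\lambda}\,\hat X(\mathrm d\lambda),\qquad f=\sum_{n\ge0}\sigma_n\,\phi_n\otimes\phi_n ,\quad \sigma_0\ge\sigma_1\ge\cdots \tag{1.1}
$$
The partial sums of the Cramér-Karhunen-Loève (CKL) decomposition at time $0$ are
$$
S_k=\int P_k(\lambda)\,\hat X(\mathrm d\lambda),\qquad P_k=\sum_{n<k}\phi_n\otimes\phi_n . \tag{1.2}
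$$
They have orthogonal increments, and
$$
\mathbb E\|X_0-S_k\|^2=\sum_{n\ge k}v_n,\qquad v_n=\int\sigma_n\,\mathrm d\mu . \tag{1.3}
$$

The convergence in (1.3) is in mean square, as it is in [5, Theorem 1]. The static Karhunen-Loève expansion does better: being an expansion in a fixed orthonormal basis, it converges almost surely. Since [4] defines $S_k$ for every weakly stationary process, one can ask which processes have the same property. *Does adding harmonic principal components recover the curve that was actually observed?* We have not found this question in the literature.

The only general tool available is the Rademacher-Menshov theorem [9], which gives almost sure convergence if $\sum_n v_n\log^2(n+2)<\infty$. For linear processes we find a criterion which does not involve the spectrum at all, namely
$$
\mathbb E\big[\|\varepsilon_0\|^2\log^2(e+\|\varepsilon_0\|)\big]<\infty . \tag{1.4}
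$$
We proceed as follows.

- **Step 1)** Show that an innovation of large norm $r$ can move some partial sum by one unit at no more than $O(r^2\log^2r)$ lags, regardless of the number of components.
- **Step 2)** Deduce a maximal inequality, and almost sure convergence under (1.4) for all linear processes in the sense of Definition 2.1 (Theorem 4.1).
- **Step 3)** Show that the count of Step 1) is attained, on average over an orthonormal basis, by moving averages of order one. Deduce that (1.4) is the exact condition on the law of $\|\varepsilon_0\|$ (Theorem 4.2).
- **Step 4)** Examine the roles of linearity (Theorem 4.3 and Proposition 4.4) and of the eigenvalues (Theorem 4.5).

The closest earlier results concern scalar orthogonal series. They are Menshov's divergent series [9], Körner's theorem on Fourier series summed by decreasing coefficients [11], and Karagulyan's lower bounds for rearranged trigonometric sums [8]. Step 3) meets an additional constraint. The projections must be the ordered eigenprojections of the process itself, and its spectral density must be a trigonometric polynomial of degree one. To meet it, we need a whole basis of vectors with large partial sums rather than a single one.

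Notation is fixed in Section 2. Section 3 collects the maximal inequality and the building blocks of the counterexamples. The main results are in Section 4, and all proofs are given in Section 5.

## 2 Basic definitions and notation

### 2.1 Filters and chains of projections

Hilbert spaces are complex and separable, and $\mathcal H_0$ is infinite dimensional. We write $\|\cdot\|_1$ for the trace norm, $\mathcal S_2$ for the Hilbert-Schmidt class, $\mathbb Z_n=\mathbb Z/n\mathbb Z$, and $\mathrm d\lambda$ for the Haar probability on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The letters $c,C$ denote positive absolute constants which may change from line to line. We set
$$
\psi(r)=r^2\log^2(e+r),\qquad \|Z\|_\psi=\inf\{a>0:\ \mathbb E\,\psi(\|Z\|/a)\le1\}.
$$
The function $\psi$ is convex and $\psi(2r)\le16\psi(r)$, so (1.4) means $\|\varepsilon_0\|_\psi<\infty$.

As in [4], the filter with transfer function $\Psi$ is $[F_\Psi(X)]_t=\int e^{\mathrm it\lambda}\Psi(\lambda)\hat X(\mathrm d\lambda)$. It satisfies $\mathbb E\|[F_\Psi(X)]_0\|^2=\int\operatorname{Tr}(\Psi f\Psi^*)\,\mathrm d\mu$. For bounded $\Psi$, it is additive on jointly weakly stationary processes. This follows by applying the composition rule of [4, Section 4.2] to the pair of processes.

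A *chain* is a sequence $(P_k)_{k\ge0}$ of measurable functions from $\mathbb T$ to the orthogonal projections of $\mathcal H_0$, with $P_k\le P_{k+1}$ and $\operatorname{rank}P_k\le k$. The functions in (1.2) form a chain, which may depend on the choice of eigenvectors.

**Remark 2.1.** Suppose that the eigenvalues of $f(\lambda)$, counted with multiplicity, do not depend on $\lambda$. Then for each $\theta>0$ there is a $k$ such that $P_k=\mathbf 1_{(\theta,\infty)}(f)$ a.e., for every choice of eigenvectors.

The Rademacher-Menshov inequality states that orthogonal elements $z_1,\dots,z_n$ of an $L^2$ space satisfy
$$
\int\max_{k\le n}\|z_1+\dots+z_k\|^2\le C\log^2(n+1)\sum_{i\le n}\int\|z_i\|^2 . \tag{2.1}
$$
The Rademacher-Menshov theorem states that an orthogonal series converges a.e. if $\sum_n\log^2(n+2)\int\|z_n\|^2<\infty$. The usual dyadic proofs [9] apply without change to Hilbert-valued functions on any measure space.

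### 2.2 Linear processes

**Definition 2.1 (Linear process).** Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d., centered and square integrable in a Hilbert space $\mathcal G_0$. Let $A_s:\mathcal G_0\to\mathcal H_0$, $s\in\mathbb Z$, be linear operators such that $\sum_s\|A_sx\|^2\le M^2\|x\|^2$ for some $M$ and all $x$. The process
$$
X_t=\sum_{s\in\mathbb Z}A_s\varepsilon_{t-s},
$$
where the series converges in mean square, is called *linear*.

This covers every sequence with $\sum_s\|A_s\|^2<\infty$, so long memory is allowed. The formula $(\Phi x)(\lambda)=\sum_se^{-\mathrm is\lambda}A_sx$ defines an operator $\Phi:\mathcal G_0\to L^2(\mathbb T,\mathcal H_0)$ of norm at most $M$. Given such an operator and a chain, we set
$$
B_k(s)x=\int e^{\mathrm is\lambda}P_k(\lambda)(\Phi x)(\lambda)\,\mathrm d\lambda . \tag{2.2}
$$

**Lemma 2.1.** *A linear process has spectral density $f=\mathbb E[\Phi\varepsilon_0\otimes\Phi\varepsilon_0]$ with respect to $\mathrm d\lambda$. For every chain, $[F_{P_k}(X)]_0=\sum_sB_k(s)\varepsilon_{-s}$.*

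## 3 Towards almost sure convergence and divergence

### 3.1 A maximal inequality

In discrete time, the number of terms in (2.1) can be traded for the level at which the maximum is observed.

**Lemma 3.1.** *Let $y_0=0,y_1,\dots,y_K\in\ell^2(\mathbb Z,\mathcal H_0)$ have orthogonal increments, and set $r=\|y_K\|$. For all $\delta>0$,*
$$
\sum_{s\in\mathbb Z}\Big(\max_k\|y_k(s)\|-\delta\Big)_+^2\le Cr^2\log^2(e+r/\delta).
$$

We combine this bound with chaining under adaptive truncation, a technique taken from Ossiander's bracketing theorem [13].

**Theorem 3.2 (Maximal inequality).** *Let $\Phi:\mathcal G_0\to L^2(\mathbb T,\mathcal H_0)$ be a bounded operator, $(P_k)$ a chain and $\Lambda\subset\mathbb Z$. Let $(\zeta_s)_{s\in\Lambda}$ be independent copies of a centered variable $\zeta$ with $\|\zeta\|_\psi<\infty$. Then $Z_k=\sum_{s\in\Lambda}B_k(s)\zeta_s$ converges almost surely as $k\to\infty$, and*
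$$
\mathbb E\sup_k\|Z_k\|^2\le C\,\|\Phi\zeta\|_\psi^2 . \tag{3.1}
$$

### 3.2 Building blocks for divergence

**Lemma 3.3.** *Let $X$ be linear with symmetric innovations, and let $B_k(s)$ be associated with the chain (1.2). If $\sum_s\mathbb P(\sup_k\|B_k(s)\varepsilon_0\|>a)=\infty$ for all $a>0$, then $\sup_k\|S_k\|=\infty$ a.s.*

The next lemma produces Menshov's logarithm on average over an orthonormal basis. Its auxiliary variables imitate the ports of port-based teleportation [7], as used in [1]. No result of these papers is needed.

**Lemma 3.4.** *For each $n\ge2$ there exist a finite dimensional Hilbert space $\mathcal K$ with an orthonormal basis $\mathcal B$, orthogonal projections $0=\Pi_0\le\dots\le\Pi_{n-1}$, and orthogonal projections $Q_1,\dots,Q_{n^2}$ with sum $\mathrm{Id}$, such that*
$$
\max_k\|Q_j\Pi_k\xi\|\ge c\,\frac{\log n}{n}
$$
*for at least one sixth of the pairs $(j,\xi)\in\{1,\dots,n^2\}\times\mathcal B$.*

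We then turn the index $j$ into a lag, and the $\Pi_k$ into spectral projections. The device is a variant of the Feynman-Kitaev clock [10].

**Proposition 3.5.** *For all $n\ge2$ and $\delta>0$, there exist a finite dimensional Hilbert space $\mathcal E$ with an orthonormal basis $\mathcal B'$, and operators $A_0,A_1$ on $\mathcal E$ with $\|A_0-\mathrm{Id}\|_1+\|A_1\|_1\le\delta$, such that $\Phi(\lambda)=A_0+e^{-\mathrm i\lambda}A_1$ satisfies the following assertions.*

(i) *The eigenvalues of $\Phi(\lambda)\Phi(\lambda)^*$ do not depend on $\lambda$.*

(ii) *For at least a proportion $1/24$ of the pairs $(j,x)\in\{1,\dots,n^2\}\times\mathcal B'$,*
$$
\max_{\theta>0}\Big\|\int e^{\mathrm ij\lambda}\,\mathbf 1_{(\theta,\infty)}\big(\Phi(\lambda)\Phi(\lambda)^*\big)\,\Phi(\lambda)x\,\mathrm d\lambda\Big\|\ge c\,\frac{\log n}{n}. \tag{3.2}
$$

The last block serves only for Theorem 4.5. It is a finite field analogue of Demeter's example for directional Hilbert transforms [3], on which [8] relies. The quadratic character is chosen following Paley's idea [14].

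**Lemma 3.6.** *For each sufficiently large $n$, there exist arbitrarily large integers $p$, and Borel functions $\alpha:\mathbb T\to\{-1,1\}$ and $\vartheta:\mathbb T\to\{0,\dots,n-1\}$, such that at least $p^2/3$ integers $s$ satisfy*
$$
\max_k\Big|\int_{\{\vartheta<k\}}e^{\mathrm is\lambda}\alpha(\lambda)\,\mathrm d\lambda\Big|\ge c\,\frac{\log n}{p}. \tag{3.3}
$$

## 4 Almost sure behavior of the Cramér-Karhunen-Loève decomposition

All results of this section hold for every measurable choice of eigenvectors in (1.1). They are proved in Section 5.3.

### 4.1 The exact moment condition

**Theorem 4.1 (Convergence).** *Let $X$ be a linear process satisfying (1.4). Then $S_k\to X_0$ almost surely, and*
$$
\mathbb E\sup_k\|S_k\|^2\le CM^2\|\varepsilon_0\|_\psi^2 .
$$

**Theorem 4.2 (Divergence).** *Let $R\ge0$ be a random variable with $\mathbb ER^2<\infty$ and $\mathbb E\psi(R)=\infty$, and let $\delta>0$. There exist symmetric i.i.d. variables $\varepsilon_t$ in $\mathcal H_0$, with $\|\varepsilon_0\|$ distributed as $R$, and operators with $\|A_0-\mathrm{Id}\|_1+\|A_1\|_1\le\delta$, such that*
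$$
X_t=A_0\varepsilon_t+A_1\varepsilon_{t-1}
$$
*satisfies $\sup_k\|S_k\|=\infty$ almost surely.*

Thus, given a square integrable law for $\|\varepsilon_0\|$, the decomposition converges almost surely for all linear processes with this law if and only if (1.4) holds.

**Remark 4.1.**

1) Since Theorem 3.2 holds for every chain, Theorem 4.1 remains true after any deterministic reordering of the components.

2) The process of Theorem 4.2 is 1-dependent, and is an arbitrarily small perturbation of an i.i.d. sequence. Its autocovariances vanish beyond lag one, so no summability condition on them can ensure convergence.

3) Replacing its innovations by Gaussian ones with the same covariance preserves $f$ and restores convergence, by Theorem 4.1. Almost sure convergence is therefore not determined by the spectral operator measure.

### 4.2 Beyond linear processes

**Theorem 4.3.** *Let $X_t=g((\eta_{t+s})_{s\in\mathbb Z})$, where the $\eta_t$ are i.i.d. and $g$ is measurable. Suppose that $X_0$ is centered and $\|X_0\|_\psi<\infty$. Set $X_t^{(m)}=\mathbb E[X_t\mid\eta_{t-m},\dots,\eta_{t+m}]$, and assume that*
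$$
\sum_{m\ge1}\|X_0-X_0^{(m)}\|_\psi<\infty .
$$
*Then $S_k\to X_0$ almost surely and $\mathbb E\sup_k\|S_k\|^2<\infty$.*

By the conditional Jensen inequality, this covers the centered $L^p$-$m$-approximable processes of [6] for every $p>2$. The case $p=4$ is the one used for estimation in [5]. Without some restriction on the dependence, no moment condition is enough.

**Proposition 4.4.** *There exists a bounded, centered, strictly stationary and ergodic process in $\mathcal H_0$ such that $\sup_k\|S_k\|=\infty$ almost surely.*

### 4.3 Conditions on the eigenvalues

**Theorem 4.5.**

(i) *If $X$ is centered and weakly stationary with $\sum_nv_n\log^2(n+2)<\infty$, then $S_k\to X_0$ almost surely.*

(ii) *Let $(v_n)$ be positive, strictly decreasing and summable, with $\sum_nv_n\log^2(n+2)=\infty$. There exists a linear process in $\ell^2(\mathbb N)$, with independent coordinate processes, such that $\sigma_n\equiv v_n$ for $\mu=\mathrm d\lambda$ and $\sup_k\|S_k\|=\infty$ almost surely.*

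Assertion (i) is the Rademacher-Menshov theorem and is stated for comparison. The processes in (ii) use infinitely many lags. We do not determine the exact eigenvalue condition for moving averages of finite order.

## 5 Postponed proofs

### 5.1 Proofs of Section 2

**Proof of Lemma 2.1.** We have $\int e^{\mathrm ih\lambda}f\,\mathrm d\lambda=\sum_s\mathbb E[A_{s+h}\varepsilon_0\otimes A_s\varepsilon_0]=\operatorname{Cov}(X_h,X_0)$, which identifies the spectral density. For bounded measurable $\Psi:\mathbb T\to\mathcal S_2$, consider
$$
[F_\Psi(X)]_0\qquad\text{and}\qquad\sum_s\int e^{\mathrm is\lambda}\Psi(\lambda)(\Phi\varepsilon_{-s})(\lambda)\,\mathrm d\lambda .
$$
Both expressions are linear in $\Psi$ and have second moment $\int\operatorname{Tr}(\Psi f\Psi^*)\,\mathrm d\lambda$. Both equal $QX_h$ when $\Psi=e^{\mathrm ih\lambda}Q$. The Fejér means of $P_k$ converge to $P_k$ boundedly and in measure, so the two expressions agree for $\Psi=P_k$. ∎

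### 5.2 Proofs of Section 3

**Proof of Lemma 3.1.** Group the indices $k$ according to the value of $\lfloor\|y_k\|^2/\delta^2\rfloor$, and let $k'$ be the first index in the group of $k$. For every $s$,
$$
\|y_k(s)-y_{k'}(s)\|^2\le\|y_k-y_{k'}\|^2=\|y_k\|^2-\|y_{k'}\|^2<\delta^2 .
$$
Hence $(\max_k\|y_k(s)\|-\delta)_+\le\max_k\|y_{k'}(s)\|$. There are at most $1+r^2/\delta^2$ groups, and (2.1) gives the result. ∎

**Proof of Theorem 3.2.** To prove (3.1), we may assume that $\Lambda$ is finite and restrict $k$ to $I_0=\{0,\dots,K\}$. By symmetrization [12, Lemma 6.3], we may take $\zeta$ symmetric. By homogeneity, it is enough to bound the left-hand side by $C$ when $\mathbb E\psi(\|\Phi\zeta\|)<1$. Write $Y_s(k)=B_k(s)\zeta_s$.

*Partitions.* The sequence
$$
u_k=\mathbb E\big[\|P_k\Phi\zeta\|^2\log^2(e+\|\Phi\zeta\|)\big]
$$
is non-decreasing and lies in $[0,1)$. For fixed $x$, Parseval's identity shows that $(B_k(\cdot)x)_k$ has orthogonal increments in $\ell^2(\mathbb Z,\mathcal H_0)$, with $\|B_k(\cdot)x\|=\|P_k\Phi x\|$. Since the $\zeta_s$ have the same law,
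$$
\sum_s\mathbb E\|Y_s(k)-Y_s(j)\|^2\le u_k-u_j,\qquad j\le k. \tag{5.1}
$$
Let $\mathcal D_\ell$ be the partition of $I_0$ into the level sets of $k\mapsto\lfloor2^\ell u_k\rfloor$. These partitions are nested, and $\mathcal D_\ell$ consists of at most $2^\ell$ intervals. Let $I_\ell(k)\in\mathcal D_\ell$ contain $k$, and set $k_\ell=\min I_\ell(k)$. Choose $L\ge1$ such that $u_{k_L}=u_k$ for all $k$. Then $Y_s(k_0)=0$, and $Y_s(k_L)=Y_s(k)$ a.s.

*Large oscillations.* For $I\in\mathcal D_\ell$, let $\Delta_s(I)$ be the diameter of $\{Y_s(k):k\in I\}$. Apply Lemma 3.1, at level $\delta/2$, to $(B_k(\cdot)x-B_{\min I}(\cdot)x)_{k\in I}$. Here $r^2=\|P_{\max I}\Phi x\|^2-\|P_{\min I}\Phi x\|^2$, and
$$
\log(e+2r/\delta)\le C\log(e+\|\Phi x\|)\log(e+1/\delta).
$$
Integrating in $x$ with respect to the law of $\zeta$ gives
$$
\sum_s\mathbb E\big(\Delta_s(I)-\delta\big)_+^2\le C\,2^{-\ell}\log^2(e+1/\delta). \tag{5.2}
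$$
Set $\delta_\ell=2^{-\ell/2}$ and $N_{\ell,I}=\#\{s:\Delta_s(I)>\delta_\ell\}$. Taking $\delta=\delta_\ell/2$ in (5.2), we get $\mathbb EN_{\ell,I}\le C(\ell+1)^2$. The $j$-th factorial moment of a sum of independent indicators is at most the $j$-th power of its mean. Therefore
$$
\|N_{\ell,I}\|_{L^4}\le C(\ell+1)^2. \tag{5.3}
$$
Next, set $w_s=\Delta_s(I_0)\mathbf 1\{\Delta_s(I_0)>1\}$. We have $w_s\le w_s^2\le4(\Delta_s(I_0)-1/2)_+^2$. Independence and (5.2) then give $\mathbb E(\sum_sw_s)^2\le C$.

*Chaining.* Let $\tau=\tau(s,k)$ be the first $\ell\in\{0,\dots,L\}$ such that $\Delta_s(I_\ell(k))>\delta_\ell$, with $\tau=L$ if there is none. Then
$$
Y_s(k)=\sum_{\ell=1}^L\big(Y_s(k_\ell)-Y_s(k_{\ell-1})\big)\mathbf 1\{\tau\ge\ell\}+\big(Y_s(k)-Y_s(k_\tau)\big). \tag{5.4}
$$
The $\ell$-th term depends on $k$ only through $I=I_\ell(k)$, and we call it $z_{s,\ell,I}$. It is an odd function of $\zeta_s$, and its norm is at most $\delta_{\ell-1}$. By (5.1), $\sum_s\mathbb E\|z_{s,\ell,I}\|^2\le\delta_{\ell-1}^2$. Independence and symmetry yield
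$$
\mathbb E\Big\|\sum_sz_{s,\ell,I}\Big\|^4\le\sum_s\mathbb E\|z_{s,\ell,I}\|^4+3\Big(\sum_s\mathbb E\|z_{s,\ell,I}\|^2\Big)^2\le4\delta_{\ell-1}^4 . \tag{5.5}
$$
The last term of (5.4) vanishes if no level is exceeded. Its norm is at most $w_s$ if $\tau=0$. If the first level exceeded is $\ell\ge1$, its norm is at most $\Delta_s(I_{\ell-1}(k))\le\delta_{\ell-1}$, and $s$ is counted in $N_{\ell,I_\ell(k)}$. Consequently,
$$
\max_k\|Z_k\|\le\sum_sw_s+\sum_{\ell=1}^L\max_{I\in\mathcal D_\ell}\Big(\Big\|\sum_sz_{s,\ell,I}\Big\|+\delta_{\ell-1}N_{\ell,I}\Big).
$$
By (5.3) and (5.5), the $\ell$-th maximum has $L^4$ norm at most $C2^{\ell/4}2^{-\ell/2}(\ell+1)^2$. This is summable, and (3.1) follows.

*Convergence.* Let $P_\infty$ be the pointwise strong limit of the chain. Applying (3.1) to $(P_\infty-P_j)\Phi$ gives
$$
\mathbb E\sup_{k\ge j}\|Z_k-Z_j\|^2\le C\|(P_\infty-P_j)\Phi\zeta\|_\psi^2 .
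$$
The right-hand side tends to $0$ by dominated convergence and the doubling property of $\psi$. The non-increasing sequence $\sup_{k,k'\ge j}\|Z_k-Z_{k'}\|$ therefore tends to $0$ almost surely. ∎

**Proof of Lemma 3.3.** Lévy's inequality [12, Proposition 2.3] states that independent symmetric variables in a Banach space satisfy $\mathbb P(\max_s\|Y_s\|>a)\le2\,\mathbb P(\|\sum_sY_s\|>a)$. Apply it to $Y_s=(B_k(s)\varepsilon_{-s})_{k\le K}$ with the maximum norm, treating the tail of the series as one more summand. Passing to the limit and using Lemma 2.1, we get
$$
\mathbb P\Big(\sup_{s,k}\|B_k(s)\varepsilon_{-s}\|>a\Big)\le2\,\mathbb P\Big(\sup_k\|S_k\|>a\Big).
$$
The left-hand side equals $1$ by the second Borel-Cantelli lemma. Hence $\{\sup_k\|S_k\|=\infty\}$ has probability at least $1/2$. It is a tail event, because $\sup_k\|B_k(s)x\|\le M\|x\|$ for each $s$. Kolmogorov's zero-one law concludes. ∎

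**Proof of Lemma 3.4.** Let $\omega=e^{2\pi\mathrm i/n}$. For $s\in\mathbb Z_n$ and $0\le k<n$, set $D_k(s)=n^{-1}\sum_{0\le r<k}\omega^{rs}$. Set $m(0)=1$, and $m(s)=(\omega^s-1)/|\omega^s-1|$ for $s\ne0$. Then
$$
\gamma_k:=\sum_sD_k(s)m(s)\omega^{-ks}=\frac kn+\sum_{s=1}^{n-1}\frac{1-\omega^{-ks}}{n|\omega^s-1|}.
$$
The real part of the last sum has mean
$$
\gamma=\sum_{s=1}^{n-1}\frac1{n|\omega^s-1|}\ge\frac{\log n}{2\pi}
$$
over $k$, and it always lies in $[0,2\gamma]$. Thus $|\gamma_k|\ge\gamma/2$ for at least one third of the indices $k$.

Let $\mathcal K=\ell^2(\mathbb Z_n\times\mathbb Z_n^n)$, with variables $(s,u_1,\dots,u_n)$. Let $\Pi_k$ be convolution by $D_k$ in $s$, that is, the projection onto the first $k$ frequencies in this variable. The functions $g_k(u)=n^{-1/2}m(u)\omega^{-ku}$ form an orthonormal basis of $\ell^2(\mathbb Z_n)$. Hence the functions
$$
\xi(s,u)=\mathbf 1\{s=t\}\prod_{l=1}^ng_{k_l}(u_l-t),\qquad(t,k_1,\dots,k_n)\in\mathbb Z_n^{n+1},
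$$
form an orthonormal basis $\mathcal B$ of $\mathcal K$.

For $1\le i\le n$ and $a\in\mathbb Z_n$, define $T_{i,a}:\mathcal K\to\ell^2(\mathbb Z_n^{n-1})$ by
$$
(T_{i,a}x)\big((u_l)_{l\ne i}\big)=n^{-1/2}\sum_{s\notin\{u_l:\,l\ne i\}}\omega^{-as}\,x(s,u)\big|_{u_i=s}.
$$
By Parseval's identity, $\sum_a\|T_{i,a}x\|^2$ is the sum of $|x|^2$ over the points at which $i$ is the only index with $u_i=s$. These sets are disjoint for different $i$. So $T=(T_{i,a})_{i,a}$ is a contraction from $\mathcal K$ to $\bigoplus_{i,a}\ell^2(\mathbb Z_n^{n-1})$.

Take $\xi\in\mathcal B$ as above and $k\equiv a+k_i\pmod n$. The scalar product of $T_{i,a}\Pi_k\xi$ with the unit vector $\prod_{l\ne i}g_{k_l}(u_l-t)$ equals
$$
n^{-1/2}\Big(1-\frac1n\Big)^{n-1}\sum_s\omega^{-as}D_k(s-t)\,g_{k_i}(s-t)=\frac1n\Big(1-\frac1n\Big)^{n-1}\omega^{-at}\gamma_k .
$$
Therefore $\max_k\|T_{i,a}\Pi_k\xi\|\ge\gamma/(2en)$ for at least one third of the triples $(i,a,\xi)$.

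The domain and the target of $T$ both have dimension $n^{n+1}$. Writing its singular values as cosines, we obtain $T=(U+U')/2$ with $U$ and $U'$ unitary. By the triangle inequality, one of them, say $U$, satisfies the same lower bound for at least half of these triples. We take for the $Q_j$ the projections onto the preimages under $U$ of the $n^2$ summands of the target. ∎

**Proof of Proposition 3.5.** We use the objects of Lemma 3.4. Set $J=n^2$ and let $\mathcal E$ be the tensor product $\mathcal K\otimes\ell^2(\mathbb Z_{4J})$. Let $\pi_t$ be the projection onto the coordinate $t\in\mathbb Z_{4J}$, and let $d(t)$ be the cyclic distance from $t$ to the arc $\{0,\dots,J-1\}$. Define
$$
G=\sum_{j=1}^J\sum_t\min\big(j,d(t)\big)\,Q_j\otimes\pi_t,\qquad G_j=\mathbf 1_{\{j\}}(G).
$$

*A tridiagonal operator.* Let $V$ be the shift on $\ell^2(\mathbb Z_{4J})$. Choose $\varphi$ such that $T=e^{\mathrm i\varphi}V+e^{-\mathrm i\varphi}V^*$ has distinct eigenvalues $\kappa_r$. Its eigenvectors are $w_r(t)=(4J)^{-1/2}e^{2\pi\mathrm irt/(4J)}$, $0\le r<4J$, and we let $W_r$ be the projection onto $w_r$. Set $D=\sum_k\Pi_k$, so that $\Pi_k=\mathbf 1_{[n-k,n]}(D)$. For $\alpha>0$, define
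$$
H=\mathrm{Id}\otimes T+\alpha\,D\otimes\pi_0 .
$$
On the subspace where $D=a$, the operator $H$ acts as $T+\alpha a\pi_0$. As $\alpha\to0$, the eigenvalues of the latter are $\kappa_r+\alpha a/(4J)+O(\alpha^2)$, and its eigenprojections tend to the $W_r$. Consider the interval with endpoints
$$
\kappa_r+\frac{\alpha(n-k-1/2)}{4J}\qquad\text{and}\qquad\kappa_r+\frac{\alpha(n+1/2)}{4J}.
$$
For small $\alpha$, these endpoints are outside the spectrum of $H$, and the spectral projection of $H$ on this interval tends to $\Pi_k\otimes W_r$.

Since $|d(t+1)-d(t)|\le1$ and $d(0)=0$, we have $G_iHG_j=0$ whenever $|i-j|>1$. Hence $H=2L_0+L_1+L_1^*$, where $L_0=\frac12\sum_{j\ge0}G_jHG_j$ and $L_1=\sum_{j\ge0}G_{j+1}HG_j$.

*The moving average.* For $\beta>0$, set $A_0=\mathrm{Id}+\beta L_0$, $A_1=\beta L_1$ and $A=A_0+A_1$. Then
$$
\Phi(\lambda)=e^{-\mathrm i\lambda G}Ae^{\mathrm i\lambda G},\qquad AA^*=\mathrm{Id}+\beta H+O(\beta^2).
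$$
The first identity gives (i). With $E_\theta=\mathbf 1_{(\theta,\infty)}(AA^*)$, it also shows that the integral in (3.2) equals $G_jE_\theta Ax$ whenever $x\in\ker G$.

Fix $\delta'>0$. Choose first $\alpha$ and then $\beta$ small. The trace norm bound then holds. Moreover, by the second identity, for all $k$ and $r$ there are $\theta,\theta'>0$ such that
$$
\|(E_\theta-E_{\theta'})A-\Pi_k\otimes W_r\|\le\delta'. \tag{5.6}
$$

*The basis.* Consider the vectors $x=\xi\otimes(2w_r\mathbf 1_{\{0,\dots,J-1\}})$, with $\xi\in\mathcal B$ and $r$ a multiple of $4$. They are orthonormal and belong to $\ker G$. Complete them into an orthonormal basis $\mathcal B'$, of which they form one quarter.

We have $(\Pi_k\otimes W_r)x=\frac12\Pi_k\xi\otimes w_r$. Also $G_j\ge Q_j\otimes\sum_{d(t)\ge J}\pi_t$, and this sum has at least $J$ terms. It follows that
$$
\|G_j(\Pi_k\otimes W_r)x\|\ge\tfrac14\|Q_j\Pi_k\xi\|.
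$$
By (5.6), $\max_\theta\|G_jE_\theta Ax\|\ge\frac18\max_k\|Q_j\Pi_k\xi\|-\delta'/2$. For $\delta'$ small enough, Lemma 3.4 gives (ii). ∎

**Proof of Lemma 3.6.** By Dirichlet's theorem, there are arbitrarily large primes $p\equiv-1\pmod{8\,n!}$. By quadratic reciprocity, the Legendre symbol $\chi$ modulo such a $p$ satisfies $\chi(s)=\operatorname{sign}(s)$ for $0<|s|\le n$. Let $\omega=e^{2\pi\mathrm i/p}$, and define on $\mathbb Z_p$
$$
h(u)=\sum_{0<|s|<p/2}\frac{\chi(s)\,\omega^{su}}{p(\omega^s-1)},\qquad\text{so that}\qquad\sum_{s\in\mathbb Z_p}\chi(s)\omega^{su}=p\big(h(u+1)-h(u)\big).
$$
Split $h=h_1+h_2$ according to $|s|\le n$ or $|s|>n$. Since $p|\omega^s-1|\ge4|s|$, the means of $|h|^2$ and $|h_2|^2$ are at most $1/4$ and $1/(8n)$, respectively. For $|u|\le p/n$, each term of $h_1(u)$ equals $1/(2\pi\mathrm i|s|)+O(1/n)$. Hence $|h_1(u)|\ge\pi^{-1}\log n-C$ for these $u$.

Define $\alpha_0$ and $\vartheta_0$ on $\mathbb Z_p^2$ by
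$$
\alpha_0(g,gr)=\chi(g),\qquad\vartheta_0(g,gr)=\lfloor nr/p\rfloor\qquad(g\ne0,\ 0\le r<p),
$$
and by $\alpha_0(0,\cdot)=1$, $\vartheta_0(0,\cdot)=n-1$. Let $x=(-yt,y)$, with $y\ne0$ and $0\le t<p$. Set $k=\lfloor nt/p\rfloor$ and $t'=\lceil kp/n\rceil$. Then
$$
\sum_{\vartheta_0(z)<k}\alpha_0(z)\omega^{z\cdot x}=\sum_{0\le r<t'}\sum_g\chi(g)\omega^{gy(r-t)}=\chi(y)\,p\,\big(h(t'-t)-h(-t)\big). \tag{5.7}
$$
We have $0\le t-t'<p/n$, and each value of $t'-t$ arises from at most $n$ values of $t$. So the mean over $t$ of $|h_2(t'-t)|^2$ is at most $1/8$. By Markov's inequality, $|h_2(t'-t)|\le1$ and $|h(-t)|\le1$ for at least $5p/8$ values of $t$. For large $n$, the sum (5.7) thus has modulus at least $cp\log n$ at no fewer than $p^2/3$ points $x$.

To pass to $\mathbb T$, set $z(\lambda)=(\lfloor p\lambda/2\pi\rfloor,\lfloor pL\lambda/2\pi\rfloor)\bmod p$ for an integer $L$. Let $\alpha=\alpha_0\circ z$ and $\vartheta=\vartheta_0\circ z$. Fejér's lemma states that $\int u(\lambda)w(L\lambda)\,\mathrm d\lambda\to\int u\int w$ as $L\to\infty$, for bounded measurable $u,w$. Hence, for every function $F$ on $\mathbb Z_p^2$ and all integers $|x_1|,|x_2|<p/2$,
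$$
\int F(z(\lambda))e^{\mathrm i(x_1+Lx_2)\lambda}\,\mathrm d\lambda\longrightarrow\frac{\kappa(x_1)\kappa(x_2)}{p^2}\sum_zF(z)\omega^{z\cdot x},
$$
where $\kappa(a)=\int_0^1e^{2\pi\mathrm iau/p}\,\mathrm du$ has modulus at least $2/\pi$. For $L$ large, (3.3) follows at the distinct integers $s=x_1+Lx_2$. ∎

### 5.3 Proofs of Section 4

**Proof of Theorem 4.1.** Combine Lemma 2.1 with Theorem 3.2 for $\Lambda=\mathbb Z$ and $\zeta_s=\varepsilon_{-s}$. The almost sure limit is $X_0$ by (1.3). ∎

**Proof of Theorem 4.2.** Set $p_b=\mathbb P(2^b\le R<2^{b+1})$. Below, $b$ ranges over the infinitely many positive integers with $p_b>0$. Since $\sum_bp_b4^bb^2=\infty$, we can choose $a_b\to\infty$ with $1\le a_b\le b$ and $\sum_bp_b4^bb^2/a_b^2=\infty$. The integers $n_b=\lceil2^bb/a_b\rceil\ge2^b$ then satisfy
$$
\sum_bp_bn_b^2=\infty,\qquad 2^b\,\frac{\log n_b}{n_b}\ge c\,a_b. \tag{5.8}
$$
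Let $\mathcal E_b,\mathcal B'_b,\Phi_b$ be given by Proposition 3.5 for $n_b$ and $2^{-b}\delta$. Identify $\mathcal H_0$ with $\mathbb C\oplus\bigoplus_b\mathcal E_b$. Define $A_0$ and $A_1$ blockwise, with $A_0=1$ and $A_1=0$ on $\mathbb C$. The trace norm bound holds.

Let $\varepsilon_0=\pm Rx$, with an independent symmetric sign. Given $R$, the vector $x$ is uniform on $\mathcal B'_b$ if $2^b\le R<2^{b+1}$, and equals $1\in\mathbb C$ if $R<2$. The covariance of $\varepsilon_0$ is block diagonal, and equals $\rho_b\mathrm{Id}$ on $\mathcal E_b$ for some $\rho_b>0$. Thus $f$ is block diagonal, equals $\rho_b\Phi_b\Phi_b^*$ on $\mathcal E_b$, and has constant eigenvalues. By Remark 2.1, each function $\mathbf 1_{(\theta,\infty)}(\Phi_b\Phi_b^*)$, $\theta>0$, is the restriction to $\mathcal E_b$ of some $P_k$.

Suppose that $2^b\le R<2^{b+1}$ and that $(j,x)$ satisfies (3.2). Then $\sup_k\|B_k(j)\varepsilon_0\|\ge ca_b$ by (5.8). So, for every $a>0$,
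$$
\sum_j\mathbb P\Big(\sup_k\|B_k(j)\varepsilon_0\|>a\Big)\ge\frac1{24}\sum_{b:\,ca_b>a}p_bn_b^2=\infty,
$$
and Lemma 3.3 applies. ∎

**Proof of Theorem 4.3.** For $r\ge0$, let $m_r$ minimize $\|X_0-X_0^{(m)}\|_\psi$ over $2^r\le m<2^{r+1}$. Set $V^0=X^{(m_0)}$ and $V^r=X^{(m_r)}-X^{(m_{r-1})}$ for $r\ge1$. The assumption gives $\sum_rm_r\|V_0^r\|_\psi<\infty$. Filtering by $P_k$ is additive and does not increase the variance, so that
$$
S_k=\sum_r[F_{P_k}(V^r)]_0 .
$$
The process $V^r$ is $2m_r$-dependent, and hence has a bounded spectral density. Expanding $P_k$ in its Fourier series in $L^2(\mathbb T,\mathcal S_2)$, we get $[F_{P_k}(V^r)]_0=\sum_sB_k(s)V^r_{-s}$, where (2.2) is used with $\Phi x\equiv x$.

On each residue class modulo $2m_r+1$, the variables $V^r_{-s}$ are i.i.d. and centered. By Theorem 3.2, $[F_{P_k}(V^r)]_0$ converges a.s. as $k\to\infty$, and the supremum of its norm over $k$ has $L^2$ norm at most $Cm_r\|V_0^r\|_\psi$. The sum over $r$ of these suprema is therefore square integrable. Dominated convergence for series shows that $S_k$ converges a.s., and (1.3) identifies the limit. ∎

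**Proof of Proposition 4.4.** For a continuous function $g$ on $\mathbb T$ and $\theta>0$, write $g_\theta(x)=\sum_{|\hat g(n)|>\theta}\hat g(n)e^{\mathrm inx}$. Körner [11] constructed a continuous $g$ such that $\sup_{\theta>0}|g_\theta|=\infty$ a.e. For $b\ge1$, choose $\theta_b>0$ such that the open set $O_b=\{\sup_{\theta\ge\theta_b}|g_\theta|>4^b\}$ has measure greater than $1-2^{-b}$.

A de la Vallée Poussin mean $h^b$ of $g$ of sufficiently high order satisfies $\|h^b\|_\infty\le3\|g\|_\infty$ and $h^b_\theta=g_\theta$ for all $\theta\ge\theta_b$. Choose distinct primes $N_b>2\deg h^b$, so large that $\mathbb P(2\pi U_b/N_b\in O_b)>1-2^{-b}$ for $U_b$ uniform on $\mathbb Z_{N_b}$. Take the $U_b$ and symmetric signs $\eta^b_t$ all independent, and set
$$
W_t^b=N_b^{-1/2}(\eta^b_{t+j})_{0\le j<N_b},\qquad X_t=\bigoplus_b2^{-b}\,h^b\Big(\frac{2\pi(t+U_b)}{N_b}\Big)W_t^b .
$$
Since $\|W_t^b\|=1$, this centered process is bounded. It is a factor of the product of an ergodic rotation and a Bernoulli shift, so it is strictly stationary and ergodic.

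For fixed $b$, the processes $e^{2\pi\mathrm in(t+U_b)/N_b}W_t^b$, $|n|\le\deg h^b$, are jointly stationary and mutually uncorrelated. Their spectral densities are $w_n\otimes w_n$, where
$$
w_n(\lambda)=N_b^{-1/2}\big(e^{\mathrm ij(\lambda-2\pi n/N_b)}\big)_{0\le j<N_b}.
$$
These vectors are orthonormal for each $\lambda$. So the nonzero eigenvalues of $f$ are the nonzero constants $4^{-b}|\widehat{h^b}(n)|^2$. Filtering by a spectral projection of $f$ keeps or cancels each of these processes, according to its eigenvalue.

By Remark 2.1, for each $\theta>0$ some $S_k$ has $b$-th block $2^{-b}h^b_\theta(2\pi U_b/N_b)W_0^b$. Hence $\mathbb P(\sup_k\|S_k\|>2^b)>1-2^{-b}$ for all $b$. ∎

**Proof of Theorem 4.5.** Only (ii) needs a proof. By monotonicity, $\sum_b2^bv_{2^b}<\infty$ and $\sum_b2^bb^2v_{2^{b+1}}=\infty$. Choose positive numbers $a_b\to\infty$ such that $\sum_b2^bb^2v_{2^{b+1}}/a_b^2=\infty$. For $b\ge b_0$, with $b_0$ large, let $p_b,\alpha_b,\vartheta_b$ be given by Lemma 3.6 for $n=2^b$. We take $p_b$ so large that
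$$
q_b:=\frac{b^2v_{2^{b+1}}}{a_b^2p_b^2}\le4^{-b}.
$$

Let $I_b=\{2^b,\dots,2^{b+1}-1\}$. For $i\in I_b$, let $\rho_i(\lambda)$ be the element of $I_b$ congruent to $i+\vartheta_b(\lambda)$ modulo $2^b$. Let $(\eta_t^i)_t$ be symmetric and i.i.d., of modulus $q_b^{-1/2}$ with probability $q_b$ and zero otherwise. Define the coordinate $X^i$ by filtering $\eta^i$ with the transfer function $\alpha_b\sqrt{v_{\rho_i}}$. For $i<2^{b_0}$, set $\rho_i=i$ and let $X^i$ be symmetric i.i.d. with variance $v_i$. All coordinates are taken independent.

This is a linear process with $M=1$, whose innovations have coordinates $\sqrt{v_{2^b}}\,\eta^i_t$ for $i\in I_b$ and $X_t^i$ for $i<2^{b_0}$. Its spectral density is $\operatorname{diag}(v_{\rho_i(\lambda)})$, and $i\mapsto\rho_i(\lambda)$ is a permutation of $\mathbb N$. Hence $\sigma_n\equiv v_n$ and $P_k=\operatorname{diag}(\mathbf 1\{\rho_i<k\})$.

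Fix $i\in I_b$ and $s\in\mathbb Z$. The $i$-th coordinate of $B_k(s)\varepsilon_0$ is $\eta_0^i\,t_k$, where
$$
t_k=\sum_{n<k}\sqrt{v_n}\,y_n,\qquad y_n=\int_{\{\rho_i=n\}}e^{\mathrm is\lambda}\alpha_b(\lambda)\,\mathrm d\lambda .
$$
By Abel summation, the sum of the $y_n$ over any subinterval of $I_b$ has modulus at most $2v_{2^{b+1}}^{-1/2}\max_k|t_k|$. Each integral in (3.3) is the sum of the $y_n$ over at most two such subintervals. So if $s$ satisfies (3.3) for block $b$ and $\eta_0^i\ne0$, then
$$
\sup_k\|B_k(s)\varepsilon_0\|\ge c\,q_b^{-1/2}\,v_{2^{b+1}}^{1/2}\,\frac b{p_b}=c\,a_b .
$$
The events $\{\eta_0^i\ne0\}$ are independent, and their probabilities sum to at most $1$. By Bonferroni's inequality, any union of them has probability at least half the sum of their probabilities. Thus, for every $a>0$,
$$
\sum_s\mathbb P\Big(\sup_k\|B_k(s)\varepsilon_0\|>a\Big)\ge\frac16\sum_{b:\,ca_b>a}2^bq_bp_b^2=\infty,
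$$
and Lemma 3.3 applies. ∎
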